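# Switching from Non-Switching Data: A Sharp Rank Threshold for Generic Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven control of piecewise affine (PWA) systems would be much simpler if one input/output experiment per mode sufficed to predict trajectories that switch. With an unmeasured state this fails in general, because each experiment fixes its mode only up to a change of coordinates. We study when it succeeds, for noise-free, labeled, persistently exciting data and minimal modes of a common order. We provide: (i) for generic pairs of modes whose matrices differ by a known rank, a necessary and sufficient condition for their common coordinates to be unique; (ii) a sufficient rank test on the mosaic Hankel matrix, which needs no genericity; (iii) a proof that one experiment per mode determines a generic continuous PWA system with at least two outputs and a regular (argmax) partition, including the unknown partition; and (iv) a fundamental lemma that expresses the switching trajectories of these systems exactly as constrained sums of non-switching ones.

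## I. Introduction

One sufficiently exciting trajectory of a controllable linear system spans all its trajectories of a given length [2]. This fundamental lemma underlies data-enabled predictive control (DeePC) [3], and it extends to affine systems [4]. Piecewise affine (PWA) systems are a natural next step, since the lemma applies to each of their modes. Giacomelli et al. [1] take this step by placing one Hankel matrix per mode side by side in a mosaic matrix. They find that sparsity-promoting penalties do not in general make the resulting DeePC scheme coherent with the switching. Their analysis assumes a PWA autoregressive (PWARX) form, which a state-space model need not have [5].

Behind this program lies a question of information: do data recorded inside the modes say what happens at a switch? The obstacle is that each local model comes in its own state basis. Subspace methods for piecewise linear systems therefore use recorded transitions to align the bases [6]. The same obstacle is familiar for linear parameter-varying systems [7]. There, local models do not determine coherent bases without structural assumptions [8], and the resulting error has been bounded for slow scheduling [9]. Structure has been exploited through gray-box parametrizations [10]. Closest to this work, two linear approximations have been used to initialize a single-input single-output model with one static nonlinearity [11]. To our knowledge, it was not known how much structure makes transition data unnecessary.

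*Contribution.* We measure structure by the rank $r$ of the difference between two modes, and call a choice of common coordinates that respects this rank a gluing. Throughout, modes are minimal and data are noise-free, labeled and persistently exciting.

Theorem 1 decides, for all dimensions and ranks, whether a generic pair has one gluing, finitely many, or a continuum. It covers discontinuous systems. With $m$ inputs, $p\ge m$ outputs and large order, the transition occurs at $r=(m+p)/2$.

Continuity forces $r\le1$ between adjacent modes. Theorem 2 uses this to show that, with $p\ge2$, one experiment per mode determines a generic continuous system on any regular partition. The switching surfaces are recovered exactly, although no experiment crosses them. For generic systems with $k$ hinges and $m+p\ge3$, it suffices to run $k+1$ experiments along a known chain of adjacent regions that crosses each hinge once. Theorem 3 then gives the constraints that make the mosaic predictor exact for continuous systems. No PWARX form is needed.

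*Outline.* Section II states the setting. Section III gives the rank test and Section IV the threshold. Section V treats continuous systems. Section VI contains an example, and the main proofs are in the Appendix.

*Notation.* We write $[S]=\{1,\dots,S\}$, $\mathrm{col}$ for vertical stacking, $\mathbf 1$ for a vector of ones, and $\mathcal H_L(\cdot)$ for the Hankel matrix of depth $L$. A signal is persistently exciting of order $L$ if this matrix has full row rank. A property is *generic* on a vector space of parameters if it holds outside the zero set of a nonzero polynomial.

## II. Setting & Goal

Consider the PWA system

$$
\begin{bmatrix}x_{t+1}\\ y_t\end{bmatrix}=M_{s_t}\xi_t,\qquad
\xi_t=\begin{bmatrix}x_t\\u_t\\ \theta\end{bmatrix},\qquad
M_i=\begin{bmatrix}A_i&B_i&f_i^x\\ C_i&D_i&f_i^y\end{bmatrix},
\tag{1}
$$

with $\theta=1$, unmeasured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$, where $n,m,p\ge1$. The mode $s_t\in[S]$ satisfies $\xi_t\in\mathcal P_{s_t}$. The regions $\mathcal P_i$ are closed convex polyhedra with nonempty, disjoint interiors, and they cover the space $\{\theta=1\}$. The matrices and regions are unknown.

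**Assumption 1 (Minimal modes).** Each $(A_i,B_i)$ is controllable, each $(C_i,A_i)$ is observable, and $n$ is known.

**Assumption 2 (Non-switching data).** For each mode $i$ we have an exact input/output record $\mathcal D_i=\{u^{i,d}_t,y^{i,d}_t\}_{t=1}^{N_i}$, along which $s_t=i$. Its input is persistently exciting of order $n+L_d+1$, where $L_d\ge n+1$.

**Remark 1 (Existence of such data).** If a region has an equilibrium in its interior, one can start there and apply a small excitation. On any partition, such records also exist for all systems whose state rows are close enough to $[I\ \ 0\ \ 0]$, as happens under fast sampling.

To treat a single mode $M$ as a linear system, we let $\theta$ be any real constant. The *window* of a trajectory of length $L$ is $\mathrm{col}(u_0,\dots,u_{L-1},y_0,\dots,y_{L-1},\theta)$. The windows of $M$ form a subspace $\mathcal B^L(M)$, its *local behavior*.

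By [4, Theorem 1], for $L\le L_d$ the matrix stacking $[x^{i,d}_1\cdots x^{i,d}_{N_i-L+1}]$, $\mathcal H_L(u^{i,d})$ and $\mathbf 1^\top$ has full row rank. Hence every length-$L$ trajectory of mode $i$, state included, is a linear combination of recorded segments. In particular,

$$
\operatorname{im}Z_i^L=\mathcal B^L(M_i),\qquad Z_i^L=\mathrm{col}\big(\mathcal H_L(u^{i,d}),\mathcal H_L(y^{i,d}),\mathbf 1^\top\big).
\tag{2}
$$

Write $M'\sim M$ if $M'$ arises from $M$ by a change of coordinates $x\mapsto Tx+\tau\theta$ with $T$ invertible. Two minimal modes have the same $\mathcal B^{n+1}$ if and only if $M'\sim M$, and $(T,\tau)$ is then unique. This is standard for linear systems [12]. The affine case follows by subtracting a constant trajectory, which exists by controllability. Thus $\mathcal D_i$ determines $M_i$ up to $\sim$.

**Definition 1 (Gluing).** An *$r$-gluing* of $M_2$ to $M_1$ is a matrix $M'\sim M_2$ with $\operatorname{rank}(M'-M_1)\le r$.

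A common change of coordinates preserves the rank of a difference. The number of gluings therefore depends only on the two local behaviors.

Different gluings respond differently to a switch. Indeed, impose $n$ steps of mode 1 followed by $n$ steps of mode 2. The state at the switch is arbitrary by controllability, and each half of the trajectory determines it in the coordinates of its own mode. Two gluings with the same responses must then be related by the identity.

Often the output equation is known to be the same in all modes. In that case we set $\nu=1$ and admit only gluings with the same output rows as $M_1$. Otherwise $\nu=0$.

Our first goal is to decide when the gluing is unique. Our second is to recover the partition and obtain an exact predictor from the matrices $Z_i^L$.

## III. Gluing through the sum of local behaviors

For two minimal modes, define

$$
\mathcal S^L=\mathcal B^L(M_1)+\mathcal B^L(M_2),\qquad d_L=\dim\mathcal S^L,\qquad b_L=n+(m+r)L+1-\nu r.
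$$

By (2), $d_L$ is the rank of the mosaic matrix $[Z_1^L\ \ Z_2^L]$ for $L\le L_d$. Sums of behaviors are studied in [13] and used for PWA systems in [1].

Suppose that $M_2=M_1+VH$, where $V=\mathrm{col}(V^x,V^y)$ has $r$ columns and $H=[H^x\ H^u\ H^\theta]$. If $\nu=1$, take $V^y=0$. Both modes are instances of

$$
\mathrm{col}(x_{t+1},y_t)=M_1\xi_t+V\lambda_t,
\tag{3}
$$

with $\lambda_t=0$ and $\lambda_t=H\xi_t$, respectively. Such an enlarged system is used for model reduction in [14], where the common coordinates are given. We will read it off the mosaic matrix and obtain the coordinates from it.

**Lemma 1 (Mosaic rank test).** Suppose that an $r$-gluing of $M_2$ to $M_1$ exists.

1. For all $L\ge1$, $d_L\le b_L$.
2. If $d_{L-1}=b_{L-1}$ and $d_L=b_L$ for some $L\ge2$, then the $r$-gluing is unique. It is obtained from $M_1$ and the two local behaviors by linear algebra.

*Proof.* See Appendix A. ∎

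The test is passed under two rank conditions on the model. The first is a finite-horizon form of strong observability [15].

- $(\mathrm O_L)$: In (3) with $u=0$ and $\theta=0$, the equalities $y_0=\dots=y_{L-1}=0$ force $x_0=0$ and $\lambda_0=\dots=\lambda_{L-1-\nu}=0$.
- $(\mathrm R_L)$: Along trajectories of $M_2$, the signal $(H\xi_t)_{t=0}^{L-1}$ takes every value in $\mathbb R^{rL}$.

**Lemma 2 (Attaining the rank bound).** Conditions $(\mathrm O_L)$ and $(\mathrm R_L)$ imply $d_L=b_L$. If $r=1$, $(A_2,B_2)$ is controllable and $[H^x\ H^u]\neq0$, then $(\mathrm R_L)$ holds for all $L$.

*Proof.* By $(\mathrm O_L)$, the windows of (3) form a space of dimension $b_L$, which contains $\mathcal S^L$. Given a trajectory of (3), use $(\mathrm R_L)$ to choose a trajectory of $M_2$ with $H\xi_t=\lambda_t$. Their difference is a trajectory of $M_1$. So the space equals $\mathcal S^L$.

The second claim is immediate if $H^u\ne0$. Otherwise, let $k\ge0$ be the least integer with $H^xA_2^kB_2\neq0$. The rows $H^xA_2^j$, $0\le j\le k$, are independent: multiplying a dependence with highest power $j$ by $A_2^{k-j}B_2$ gives a contradiction. Thus $x_0$ assigns the first $k+1$ values of $H\xi_t$, and each $u_t$ in turn assigns the value at time $t+k+1$. ∎

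## IV. When do local behaviors determine the response to a switch?

**Theorem 1 (Rank threshold).** Let $\nu=0$ and $1\le r\le\min\{n+p,\ n+m+1\}$. For generic $(M_1,V,H)$ and $M_2=M_1+VH$, the following hold.

1. The $r$-gluing of $M_2$ to $M_1$ is unique if $r=p<m$, or if
$$
r<p\quad\text{and}\quad (r-m)\left(\Big\lceil\frac{n}{p-r}\Big\rceil+1\right)\le n+1.
\tag{4}
$$
Under (4), the test of Lemma 1 is passed with $L=\lceil n/(p-r)\rceil+1\le n+1$.
2. If $r=m=p$, the number of $r$-gluings lies between $2$ and $\binom{2n}{n}$.
3. In all other cases there is a continuum of $r$-gluings.

*Proof.* See Appendix B. ∎

For $m>p$, the generic gluing is thus unique exactly when $r\le p$. For $m\le p$, it is not unique if $2r>m+p$, and it is unique for all large $n$ if $2r<m+p$. For $r=1$, it is unique unless $m=p=1$.

**Remark 2 (Counting equations is not enough).** Take $(n,m,p,r)=(2,1,8,3)$. The rank constraint has codimension $7$, while $(T,\tau)$ has only $6$ entries. Nevertheless (4) fails, and there is a continuum of gluings.

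**Remark 3 (Several modes).** Suppose that rank bounds are known along the edges of a tree on $[S]$. If every edge has a unique gluing, the data determine all $M_i$ up to one common change of coordinates, and hence the response to every mode sequence. If some edge has a second gluing, transforming all modes on one side of it gives a different family with the same local behaviors and rank bounds.

Without continuity, the partition cannot be recovered in general. If the data lie in the interiors of the regions, a small translation of the partition leaves them unchanged.

## V. Continuous PWA systems & their fundamental lemma

System (1) is *continuous* if $M_i\xi=M_j\xi$ on $\mathcal P_i\cap\mathcal P_j$. Two modes are *adjacent* if this intersection has dimension $n+m-1$. It then spans a hyperplane $h\xi=0$, and continuity gives $M_j-M_i=vh$ for some vector $v$. So the rank bound $r=1$ is automatic, and a nonzero glued difference reveals the hyperplane.

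### A. Recovering the partition

A partition is *regular* if there are row vectors $\ell_1,\dots,\ell_S$ with

$$
\mathcal P_i=\{\xi:\ \theta=1,\ \ell_i\xi\ge\ell_j\xi\ \text{ for all }j\}.
$$

Voronoi diagrams, linear multi-class classifiers and hyperplane arrangements all give regular partitions. On a fixed partition, the continuous systems (with common output rows if $\nu=1$) form a vector space. Genericity refers to this space.

Call two distinct modes *linked* if $\operatorname{rank}[Z_i^{n+1}\ Z_j^{n+1}]\le b_{n+1}$, where $r=1$.

**Theorem 2 (Recovery from non-switching data).** Let $p\ge2$, $\nu\in\{0,1\}$ and $n\ge1+\nu$, and fix a regular partition. For a generic continuous system on it, and for all data satisfying Assumption 2, the following hold.

1. Adjacent modes are linked. Every linked pair passes the test of Lemma 1 with $L=n+1$, and satisfies $M_j-M_i=v(\ell_j-\ell_i)$ for some $v\ne0$.
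2. Consider any continuous PWA system with $n$ states and $S$ minimal modes, on any partition, with common output rows if $\nu=1$. If it generates $\mathcal D_i$ in its $i$-th mode for every $i$, then it equals the true system up to one change of coordinates.

*Proof.* See Appendix C. ∎

The recovery is constructive. One realizes $M_1$ from $\mathcal D_1$, finds the links by rank tests, and glues along them. For each $j$ linked to $i$, the kernel of $M_j-M_i$ is a hyperplane, and the recorded states and inputs of mode $i$ select one of its sides. The intersection of these half-spaces is $\mathcal P_i$.

### B. Recovering modes that are never visited

Consider the hinging-hyperplane [16], or ReLU, system

$$
\mathrm{col}(x_{t+1},y_t)=M_1\xi_t+\sum_{e=1}^k v_e\max\{0,h_e\xi_t\},
\tag{5}
$$

with $v_e\neq0$ and distinct hyperplanes $h_e\xi=0$. Its regions are the cells of the arrangement, and there can be $2^k$ of them. Cells $1,\dots,k+1$ form a *chain* if cells $e$ and $e+1$ are separated by the $e$-th hyperplane only. Since $\max\{0,a\}=a+\max\{0,-a\}$, we may take $h_e\xi\le0$ on cell 1.

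**Corollary 1 (One experiment per hinge, plus one).** Let Assumptions 1–2 hold for the $k+1$ cells of a chain, and let each consecutive pair have a unique 1-gluing. Then the data determine (5) up to a change of coordinates, among all systems of this form with $n$ states and $k$ hinges that generate consecutive datasets in adjacent cells with minimal modes (and have common output rows if $\nu=1$). For $\nu=0$ and $m+p\ge3$, the gluing hypothesis holds for generic $M_1$, $v_e$, $h_e$.

*Proof.* Change the coordinates of a second such system so that $M_1'=M_1$. Unique gluing gives $M'_i=M_i$ along the chain, so the recorded states also agree. The differences $M_{e+1}-M_e=v_eh_e$ identify all $k$ hyperplanes and the jumps across them. The recorded $\xi_t$ of cell 1 span $\mathbb R^{n+m+1}$, so they fix the orientations. The last claim is Theorem 1 with $r=1$. ∎

### C. An exact mosaic predictor

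Fix a spanning tree of the adjacency graph. For an edge $e$, let $h_e\xi=0$ be the hyperplane between its two modes, and let $J(e,s)$ be the set of modes that $e$ separates from mode $s$ in the tree. With the recorded states in common coordinates, put

$$
\Xi_{i,t}=\begin{bmatrix}\xi^{i,d}_{t+1}&\cdots&\xi^{i,d}_{t+N_i-L+1}\end{bmatrix},\qquad 0\le t<L.
$$

Under Theorem 2, all these objects are computed from the input/output data. Under Corollary 1, the same holds for the cells of the chain.

**Theorem 3 (Fundamental lemma by superposition).** Let (1) be continuous, let Assumptions 1–2 hold, and let $L\le L_d$. A signal $(u,y)$ of length $L$ is a trajectory of (1) if and only if there are vectors $g_i$ and modes $s_t$ such that

$$
\sum_i Z_i^Lg_i=\mathrm{col}(u,y,1)
\tag{6}
$$

and, for all $t$ and all edges $e$,

$$
\sum_i\Xi_{i,t}g_i\in\mathcal P_{s_t},\qquad h_e\sum_{i\in J(e,s_t)}\Xi_{i,t}g_i=0.
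\tag{7}
$$

For system (5), the same holds with the assumptions and sums restricted to the cells of a chain, and with (7) replaced by

$$
0\le h_e\sum_{i>e}\Xi_{i,t}g_i\ \ \perp\ \ -h_e\sum_{i\le e}\Xi_{i,t}g_i\ge0,
\tag{8}
$$

where $\perp$ means that the product is zero.

*Proof.* See Appendix D. ∎

Condition (8) is a data-based counterpart of the complementarity models in [17]. Suppose that a past window of length $\rho<L$ determines the current state. Fixing the first $\rho$ samples in (6) then leaves exactly the plans available to predictive control with the true model. DeePC with (6)–(7) therefore has the same optimal input sequences, without regularization. The optimization problem is nonconvex in general.

**Remark 4 (Comparison with masking).** The representation in [1, Theorem 2] takes each sample from a local trajectory of the active mode, with separate coefficients for each mode. Nothing then carries the state across a switch. In the scalar example of [1] with $L=2$, if the two samples have different modes, it leaves $y_1$ free, although $y_0$ and $u_0$ determine $y_1$. We do not use that result. In (6), all modes may contribute at all times, and there is a single affine constraint $\sum_i\mathbf 1^\top g_i=1$.

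## VI. Illustrative example

Consider a Hammerstein system and a Wiener system:

$$
\begin{aligned}
\Sigma_H:&\quad x_{t+1}=\tfrac12x_t+u_t+\max\{0,u_t\},&\quad y_t&=x_t,\\
\Sigma_W:&\quad x_{t+1}=\tfrac12x_t+u_t,&\quad y_t&=x_t+\max\{0,x_t\}.
\end{aligned}
$$

Starting from rest, both act as $1/(z-\frac12)$ on negative inputs and as $2/(z-\frac12)$ on positive inputs. No amount of such data separates them. Yet the inputs $u_0=1$, $u_1=-\frac12$ give $y=(0,2,\frac12)$ for $\Sigma_H$ and $y=(0,2,0)$ for $\Sigma_W$. These are two different gluings with $r=m=p=1$.

Now give $\Sigma_W$ the second output $x_t-\max\{0,x_t\}$. Its modes have outputs $(x,x)$ and $(2x,0)$. The mosaic ranks are $d_1=4=b_1$ and $d_2=6=b_2$, so Lemma 1 applies. The common state is the average of the two outputs, and $M_2-M_1=\mathrm{col}(0,1,-1)[1\ \ 0\ \ 0]$ reveals the boundary $x=0$.

The switching trajectory with states $(1,-1,1)$ and inputs $(-\frac32,\frac32)$ splits as in Theorem 3:

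| | states | inputs |
|---|---|---|
| mode 1 | $(0,-1,0)$ | $(-1,\frac12)$ |
| mode 2 | $(1,0,1)$ | $(-\frac12,1)$ |

Both local inputs are nonzero at both steps. The inactive component is held on the switching surface, as (8) requires.

## VII. Conclusions

For generic minimal modes with a known rank of difference, we have found exactly when local behaviors determine the response to a switch. For generic continuous systems with at least two outputs and a regular partition, non-switching experiments also determine the partition and yield an exact mosaic predictor.

The results use exact, labeled data and minimal modes. Noise, non-minimal modes, and the conditioning of the rank tests remain to be studied.

## Appendix

We repeatedly use the following fact. If a matrix depends polynomially or rationally on the parameters, a lower bound on its rank that holds at one point holds generically. We call such a point a *witness*. Minimality is itself generic, so witnesses need not be minimal.

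### A. Proof of Lemma 1

Fix an $r$-gluing $M'$ and write $M'-M_1=VH$, with $V^y=0$ if $\nu=1$. The length-$K$ windows of (3) are the image of a linear map of

$$
(x_0,\ u_0,\dots,u_{K-1},\ \lambda_0,\dots,\lambda_{K-1-\nu},\ \theta).
$$

Its domain has dimension $b_K$. Its image contains $\mathcal B^K(M_1)$ and $\mathcal B^K(M')=\mathcal B^K(M_2)$. This proves part 1.

In part 2, the map is a bijection onto $\mathcal S^K$ for $K\in\{L-1,L\}$. The initial state is therefore a linear function $X:\mathcal S^{L-1}\to\mathbb R^n$. Taking $K=L$ and only the last $\lambda$ nonzero shows that $V^y$ is injective if $\nu=0$, and that $C_1V^x$ is injective if $\nu=1$.

We show that $X$ does not depend on the gluing. Let $\mathcal N$ be the subspace of all $\omega\in\mathcal S^{L-1}$ with the following properties:

- $\theta=0$, and the first $\nu$ input/output samples vanish;
- after $L-1$ zero samples are put in front of $\omega$, every length-$L$ window of the resulting signal lies in $\mathcal S^L$.

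This definition involves only the local behaviors.

*Claim 1: $X$ vanishes on $\mathcal N$.* For $0\le k\le L-1$, let $x_k$ be the value of $X$ on the length-$(L-1)$ window of the extended signal starting at time $k$. Then $x_0=0$ and $x_{L-1}=X\omega$.

Suppose that $x_k=0$ with $k\le L-2$. The length-$L$ window starting at $k$ comes from a trajectory of (3) whose first two states are $x_k$ and $x_{k+1}$. Sample $k$ is zero, so $x_{k+1}=V^x\lambda$ and $V^y\lambda=0$ for some $\lambda$. If $\nu=0$, this gives $\lambda=0$. If $\nu=1$, sample $k+1$ is also zero, so $C_1V^x\lambda=0$ and again $\lambda=0$. Hence $x_{k+1}=0$, and the claim follows by induction.

*Claim 2: $\mathcal S^{L-1}=\mathcal B^{L-1}(M_1)+\mathcal N$.* From a trajectory of (3), subtract the trajectory of $M_1$ with the same $x_0$, $u$ and $\theta$. What remains is a response to $\lambda$ from rest, and its window lies in $\mathcal N$.

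Thus $X$ is the unique linear map that vanishes on $\mathcal N$ and returns the initial state of $M_1$ on $\mathcal B^{L-1}(M_1)$. It is the same for all gluings.

Finally, apply $X$ to the first and last $L-1$ samples of a window in $\mathcal B^L(M_2)$. This gives the states $x_0$ and $x_1$ of $M'$. Since $\xi_0$ ranges over $\mathbb R^{n+m+1}$, the equation $\mathrm{col}(x_1,y_0)=M'\xi_0$ determines $M'$. ∎

### B. Proof of Theorem 1

We may assume that both modes are minimal and that $V$ and $H$ have rank $r$. The matrix $M_2$ is itself a gluing. Both $(M_1,V)$ and $(M_2,H)$ take all possible values, so we may find separate witnesses for $(\mathrm O_K)$ and $(\mathrm R_K)$.

**Step 1: uniqueness under (4).** Put $L=\lceil n/(p-r)\rceil+1$. By Lemmas 1 and 2, it suffices to find witnesses for $K\in\{L-1,L\}$.

For $(\mathrm O_K)$, take $V^x=0$, $V^y=\mathrm{col}(I_r,0)$, and $A_1$ diagonal with distinct entries. Split the states into $p-r$ groups of size at most $L-1$, and let the last $p-r$ outputs be the group sums. By the Vandermonde determinant, these outputs force $x_0=0$. The first $r$ outputs then force $\lambda=0$.

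For $(\mathrm R_K)$ with $r\le m$, let $H\xi$ consist of the first $r$ inputs. If $q=r-m>0$, take $B_2=0$, $f_2^x=0$, and $A_2$ diagonal with distinct entries different from $1$. The $n+1$ coordinates of $(x,\theta)$ are then geometric sequences with distinct ratios. Since $qL\le n+1$, we can choose $q$ disjoint groups of $L$ coordinates. Let $H\xi$ consist of $u$ and the $q$ group sums. These signals are arbitrary over $L$ steps.

**Step 2: uniqueness for $r=p<m$.** Let a bar denote removal of the last column. Define the dual mode $M^*=[\bar M^\top\ \ 0]$, which has $p$ inputs and $m$ outputs. Then

$$
M_2^*-M_1^*=\bar H^\top[V^\top\ \ 0].
$$

Here $r$ is less than the number of outputs and equal to the number of inputs. The witnesses of Step 1 have zero offsets, so the dual pair generically has a unique $r$-gluing.

If $M'$ is an $r$-gluing of the original pair, then $(M')^*$ is one of the dual pair. Hence $\bar M'=\bar M_2$, and $T=I$ by minimality. So $M'$ differs from $M_2$ only in its last column, by

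$$
c(\tau)=\mathrm{col}\big((I-A_2)\tau,\,-C_2\tau\big).
$$

Generically $\bar M_2-\bar M_1$ has image $\operatorname{im}V$, so the rank bound forces $c(\tau)\in\operatorname{im}V$. The square matrix $\begin{bmatrix}I-A_2&V^x\\-C_2&V^y\end{bmatrix}$ is generically invertible. Therefore $\tau=0$.

**Step 3: $r=m=p$.** Generically $D_2-D_1=V^yH^u$ is invertible. For states $x^1,x^2$ of the two modes and $\theta=1$, exactly one input makes their outputs equal. Applying it to both modes defines an affine map $\Omega$ of $\mathbb R^{2n}$.

Let $M'$ arise from $M_2$ through $(T,\tau)$. The output rows of $M'-M_1$ already have rank $r$. So $M'$ is a gluing exactly when the state rows vanish on the kernel of the output rows. This says that the graph $\{x^1=Tx^2+\tau\}$ is invariant under $\Omega$. (This is the classical correspondence between Riccati solutions and invariant subspaces.)

In the coordinates $(x^2,\delta)$, with $\delta=x^2-x^1$, the linear part of $\Omega$ is $\begin{bmatrix}A_H&\Gamma\\0&A_V\end{bmatrix}$, where

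$$
A_H=A_2-B_2(H^u)^{-1}H^x,\quad A_V=A_1-V^x(V^y)^{-1}C_1,\quad \Gamma=-B_2(V^yH^u)^{-1}C_1.
$$

We claim that, generically, its eigenvalues are distinct and different from $1$, and that the solution of $A_HY+\Gamma=YA_V$ has $Y$ and $Y-I$ invertible.

These conditions say that certain rational functions do not vanish, so one witness suffices. Take $V^x=0$, $V^y=H^u=I$, and $A_1$ diagonal with distinct entries different from $1$. Let $B_1$ have first column $\mathbf 1$ and $C_1$ have first row $\varepsilon\mathbf 1^\top$, with all other entries zero. By pole placement, choose $H^x$ so that $A_H$ has distinct real eigenvalues, different from $1$ and from those of $A_V=A_1$. In an eigenbasis of $A_H$, the matrix $Y$ is $\varepsilon$ times a Cauchy matrix with rescaled rows. The row factors are nonzero by controllability. So $Y$ and $Y-I$ are invertible for small $\varepsilon\ne0$, which proves the claim.

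Now $\Omega$ has a unique fixed point. Every invariant affine subspace contains it, because $1$ is not an eigenvalue of the restriction either. Since the eigenvalues are distinct, there are at most $\binom{2n}{n}$ invariant affine subspaces of dimension $n$. One is the true graph $\delta=0$. Another has direction $\{x^2=Y\delta,\ x^1=(Y-I)\delta\}$, and it is also the graph of an invertible affine map. This proves part 2.

**Step 4: $r>p$.** The condition $c(\tau)\in\operatorname{im}V$ consists of $n+p-r<n$ homogeneous equations. Each solution $\tau$ gives a gluing with $T=I$, and distinct solutions give distinct gluings.

**Step 5: $m<r\le p$, and (4) fails.** This is the only remaining case. We construct an infinitesimal change of coordinates that preserves the rank, and then obtain a curve of gluings from it.

Put $E_0\xi=\mathrm{col}(x,\theta)$ and $E_+\xi=\mathrm{col}(A_2x+B_2u+f_2^x\theta,\ \theta)$. For $\Phi\in\mathbb R^{n\times(n+1)}$, transform $M_2$ by $x\mapsto x+\varepsilon\Phi\,\mathrm{col}(x,\theta)$. The derivative at $\varepsilon=0$ is

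$$
\Delta=\mathrm{col}\big(\Phi E_+-A_2\Phi E_0,\ -C_2\Phi E_0\big).
$$

If $\Delta=0$, then $C_2A_2^j\Phi=0$ for all $j\ge0$, so $\Phi=0$ by observability. We seek $\Phi\ne0$ with

$$
\Delta(\ker H)\subseteq\operatorname{im}V.
\tag{9}
$$

Let $q=r-m$ and $\kappa=\lfloor(n+1)/q\rfloor\ge1$. The restriction of the pencil $E_+-zE_0$ to $\ker H$ has size $(n+1)\times(n+1-q)$. A polynomial left null vector of degree less than $\kappa$ has $\kappa(n+1)$ coefficients, subject to $(\kappa+1)(n+1-q)$ equations. The difference is $(\kappa+1)q-(n+1)>0$, so a nonzero one exists.

Choose one of least degree, $\sum_{t=0}^{k-1}\varphi_tz^t$, with $k\le\kappa$. The coefficients of a nonzero least-degree null vector of a pencil are linearly independent [18, Ch. XII, §3]. On $\ker H$ they satisfy

$$
\varphi_0E_+=0,\qquad \varphi_{t+1}E_+=\varphi_tE_0\ \ (0\le t\le k-2),\qquad \varphi_{k-1}E_0=0.
\tag{10}
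$$

Next, choose $\eta_0,\dots,\eta_{k-1}\in\mathbb R^n$, not all zero, with

$$
\mathrm{col}(\eta_{t+1}-A_2\eta_t,\ -C_2\eta_t)\in\operatorname{im}V\qquad(0\le t\le k-2).
\tag{11}
$$

The number of unknowns minus the number of equations is $n-(k-1)(p-r)$. This is positive if $r=p$. If $r<p$, the failure of (4) gives $\kappa\le\lceil n/(p-r)\rceil$, so it is positive again. The choice is therefore possible.

Set $\Phi=\sum_t\eta_t\varphi_t$, which is nonzero because the $\varphi_t$ are independent. For $\xi\in\ker H$, (10) gives

$$
\Delta\xi=\sum_{t=0}^{k-2}(\varphi_tE_0\xi)\,\mathrm{col}(\eta_{t+1}-A_2\eta_t,\ -C_2\eta_t).
$$

By (11), this proves (9). Hence $\Delta=\dot VH+V\dot H$ for some matrices $\dot V,\dot H$.

Let $\Pi(M)$ be the orthogonal projector onto $\mathcal B^{n+1}(M)$. It is rational and smooth on the set of observable modes. Consider

$$
\Psi(M_1,V,H)=\big(M_1,\ \Pi(M_1+VH)\big).
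$$

At generic points, $d\Psi$ has its maximal rank, which is therefore locally constant. By the constant rank theorem, the fiber through such a point is locally a manifold with tangent space $\ker d\Psi$. Since $\Pi$ is constant on equivalence classes, $(0,\dot V,\dot H)\in\ker d\Psi$.

Take a curve in the fiber with this velocity. Along it, $M_1$ is fixed, while $M_1+V(\varepsilon)H(\varepsilon)$ keeps the local behavior of $M_2$ and is minimal for small $\varepsilon$. Its derivative at $\varepsilon=0$ is $\Delta\ne0$. It therefore runs through a continuum of $r$-gluings. ∎

### C. Proof of Theorem 2

For $i\ne j$, let $\mathcal W_{ij}$ be the space of differences between the $j$-th and $i$-th pieces of the scalar continuous PWA functions on the partition. The function $\max_k\ell_k\xi$ is one of these, so $\mathcal W_{ij}$ contains $h_1=\ell_j-\ell_i$. The function $h_1\xi$ takes both signs on $\{\theta=1\}$, so it is nonconstant there.

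The rows of a continuous system can be chosen independently, and adding a common matrix to all modes preserves continuity. Hence $(M_i,M_j-M_i)$ ranges over all pairs in which $M_i$ is arbitrary and the rows of $M_j-M_i$ lie in $\mathcal W_{ij}$, with zero output rows if $\nu=1$. It suffices to find witnesses among such pairs.

We use the following mode as $M_i$. Let $A=\operatorname{diag}(a_1,\dots,a_n)$, with distinct entries different from $0$ and $1$. Let $B$ have first column $\mathbf 1$, so that the mode is controllable. The second output is $\sum_{k>\nu}x^{(k)}$. The first output is $x^{(1)}$ if $\nu=1$ and zero if $\nu=0$. All other outputs are zero. Let $v_1$ be the unit vector entering the update of $x^{(1)}$ if $\nu=1$, and entering the first output if $\nu=0$. Let $v_2$ be the unit vector entering the update of $x^{(n)}$.

**Step 1: pairs with $\dim\mathcal W_{ij}=1$.** Here $M_j-M_i=vh_1$, and $(\mathrm R_K)$ holds by Lemma 2. The mode above with $v=v_1$ is a witness for $(\mathrm O_K)$ when $K\ge n$. Indeed, the second output forces $x_0^{(k)}=0$ for $k>\nu$, and the first forces the remaining unknowns to vanish. So generically $v\ne0$, $d_n=b_n$ and $d_{n+1}=b_{n+1}$. The pair is linked and passes the test.

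**Step 2: pairs with $\dim\mathcal W_{ij}\ge2$.** Choose $h_2\in\mathcal W_{ij}$ independent of $h_1$. Choose $\xi^*$ with $\theta=1$, $h_1\xi^*=0$ and $h_2\xi^*\ne0$. Choose $f_i^x$ so that $\xi^*$ is an equilibrium of the mode above. Put

$$
M_j=M_i+\varepsilon(v_1h_1+v_2h_2),\qquad L=n+1.
$$

Then $d_L=mL+1+\dim\mathcal Y$, where $\mathcal Y$ is the space of outputs of the windows in $\mathcal S^L$ with $u=0$ and $\theta=0$.

The space $\mathcal Y$ contains the free responses of $M_i$. It also contains $(y^j-y^i)/\varepsilon$, where $y^i$ and $y^j$ are the responses of the two modes to the same $(x_0,u,\theta)$. As $\varepsilon\to0$, this quotient tends to the response of $M_i$ from rest to the forcing $v_1h_1\xi_t+v_2h_2\xi_t$ alone, where $\xi$ is the unperturbed trajectory. Let $\mathcal Y_0$ be the span of these limits and the free responses. For small $\varepsilon\ne0$, we have $\dim\mathcal Y\ge\dim\mathcal Y_0$.

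By Lemma 2, the signal $h_1\xi_t$ is arbitrary. Hence the first output takes every value in $\mathbb R^L$ on $\mathcal Y_0$. If $\nu=1$, a free response supplies its initial value.

The elements of $\mathcal Y_0$ with zero first output include the free responses with second output $a_k^t$, for $k>\nu$. They also include the limit for $\xi_t\equiv\xi^*$, whose second output is $h_2\xi^*(1-a_n^t)/(1-a_n)$. These $n-\nu+1$ signals are independent. Therefore

$$
d_L\ge mL+1+L+(n-\nu+1)=b_L+1.
$$

So the pair is generically not linked. Adjacent pairs have $\dim\mathcal W_{ij}=1$, and there are finitely many pairs. This proves part 1.

**Step 3: uniqueness.** We use two elementary facts about finite polyhedral partitions. First, the adjacency graph is connected, since removing finitely many affine subspaces of codimension two leaves the space connected. Second, each facet of a region meets some other region in dimension $n+m-1$, since the other regions cover it.

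Let $(M_i',\mathcal P_i')$ be a system as in part 2. Then $M_i'\sim M_i$ for all $i$. Change its coordinates so that $M_1'=M_1$.

If $i$ and $j$ are adjacent in this system, continuity and Lemma 1 show that they are linked. If moreover $M_i'=M_i$, then $M_j'$ and $M_j$ are both 1-gluings to $M_i$, so they coincide by part 1. By connectedness, $M_i'=M_i$ for all $i$. By observability, both systems assign the same states to the data.

Each facet of $\mathcal P_i'$ now lies in $\ker(M_j-M_i)=\{\ell_i\xi=\ell_j\xi\}$ for some linked $j$. The recorded $\xi_t$ of mode $i$ lie in $\mathcal P_i\cap\mathcal P_i'$ and span $\mathbb R^{n+m+1}$. One of them therefore has $\ell_i\xi_t>\ell_j\xi_t$, which fixes the side on which $\mathcal P_i'$ lies.

So $\mathcal P_i'$ is an intersection of half-spaces $\{\ell_i\xi\ge\ell_j\xi\}$, and it contains $\mathcal P_i$. Both families are partitions, so $\mathcal P_i'=\mathcal P_i$. ∎

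### D. Proof of Theorem 3

Root the tree at mode 1 and put $I_e=J(e,1)$. By continuity, there are vectors $v_e$ with

$$
M_i=M_1+\sum_{e:\ i\in I_e}v_eh_e.
$$

Let $\xi^i$ be a trajectory of mode $i$, for each $i$. Their sum $\xi$, with the summed outputs, satisfies

$$
\mathrm{col}(x_{t+1},y_t)=M_1\xi_t+\sum_ev_e\lambda_{e,t},
\tag{12}
$$

where

$$
\lambda_{e,t}=h_e\sum_{i\in I_e}\xi^i_t.
\tag{13}
$$

Conversely, every length-$L$ solution $(\xi,\lambda)$ of (12) arises in this way. To see this, process the edges from the leaves toward the root. At edge $e$, let $j$ be its endpoint in $I_e$. The trajectories of the other modes in $I_e$ have already been chosen. By Lemma 2, we can choose $\xi^j$ so that (13) holds for $e$. At the end, $\sum_{j\ne1}\xi^j$ solves (12) with the given $\lambda$. Hence $\xi^1=\xi-\sum_{j\neq1}\xi^j$ is a trajectory of $M_1$.

By Section II, the trajectories of mode $i$ are exactly the sequences $\xi_t^i=\Xi_{i,t}g_i$, with windows $Z_i^Lg_i$. So (6) and (13) parametrize all solutions of (12) with $\theta=1$.

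A signal is a trajectory of (1) with modes $s_t$ exactly when $\xi_t\in\mathcal P_{s_t}$ and it solves (12) with

$$
\lambda_{e,t}=\begin{cases}h_e\xi_t,&s_t\in I_e,\\0,&s_t\notin I_e.\end{cases}
$$

Under (13), both cases are the equality in (7). This proves the first statement.

For (5), use the chain as the tree, so that $I_e=\{e+1,\dots,k+1\}$. A signal is a trajectory of (5) exactly when it solves (12) with $\theta=1$ and $\lambda_{e,t}=\max\{0,h_e\xi_t\}$. The last equality is equivalent to $0\le\lambda_{e,t}\perp\lambda_{e,t}-h_e\xi_t\ge0$. Under (13), this is (8). ∎
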